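\documentclass[onecolumn]{autart}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Optimality Robustness Without a Trade-off: One Koopman-Based Controller for All Small Error Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Koopman operator, robust optimal control, Hamilton-Jacobi-Isaacs equation, unknown error bound, performance-robustness trade-off.
\end{keyword}

\begin{abstract}
Min-max control of a Koopman lifted model protects against the approximation error, but it needs the size of this error in advance and gives up nominal optimality. We show that both drawbacks can be removed when the error is small. We consider bilinear models with a generic linear part, on a region where the nominal value function is smooth and has no nonzero critical point. The coefficients of the proportional error bound are known only up to a common factor, the error level.
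At the analysis level, we prove that the Hamilton-Jacobi-Isaacs equation has a classical solution for small errors, and that the worst-case gain of the usual robust controller equals its nominal loss to leading order.
At the design level, we construct one controller whose worst-case cost \emph{equals} the min-max value at \emph{every} level in an interval $[0,\bar s]$, zero included. It is not told the level and uses only the initial state, the current state and the accumulated cost.
We then study the limits of this property. For finitely many levels of arbitrary size, given a positive definite state weight and global classical solutions, we obtain a necessary and sufficient condition for the trade-off to be removable. If $k=2$ or $3$ coefficients of size at most $\varepsilon$ are unknown independently, the excess cost at nondegenerate initial states is $\mathcal{O}(\varepsilon^{2+1/(k-1)})$, and an example shows that this exponent is sharp.
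\end{abstract}

\end{frontmatter}

\section{Introduction}
The Koopman operator describes a nonlinear system through the linear evolution of observables. With a finite dictionary, a control-affine system becomes a bilinear model plus an approximation error. Under suitable conditions this error obeys a bound proportional to the lifted state and the input, and such bounds have been used mainly to certify closed-loop stability \cite{Str25,Str26}.

Lin et al.\ \cite{Lin26} moved the attention from stability to optimality. They absorbed the effect of noisy data into the same type of bound, estimated the optimality deviation of the nominal controller (see also \cite{Lin26b}), and proposed the min-max controller given by a Hamilton-Jacobi-Isaacs (HJI) equation. This design leaves two difficulties.
\begin{itemize}
\item \textit{Loss of nominal optimality}. If the model happens to be accurate, the robust controller pays an extra cost. This is presented in \cite{Lin26} as a fundamental trade-off.
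\item \textit{Dependence on the error bound}. The coefficients of the bound are only estimated, yet they must be fixed before the loop is closed. Values that are too small void the guarantee. Large values cost performance or feasibility, as an example in \cite{Tang} illustrates.
\end{itemize}
Both difficulties arise because every size of the error has its own optimal controller. The underlying question is whether a single controller can be min-max optimal for all sizes at once.

Related questions have been studied for a long time. For linear systems, nominal optimality can sometimes be combined with one prescribed robustness specification \cite{RK,ZR}, while trade-offs are quantified in \cite{Lee} for a stochastic formulation. Adaptation to unknown uncertainty bounds yields stability \cite{CL} or near-optimal asymptotic performance \cite{Sok}. Online controllers can meet two benchmarks up to additive terms \cite{Goel}. Exact minimax adaptive controllers are known for a given uncertainty set in special linear problems \cite{Ran,Ho}. We know of no earlier result in which the exact min-max cost, transient included, is attained for a continuum of error bounds in this class of problems.

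In this work we answer the question positively for small errors and study where the answer changes. The contributions follow three lines.
\begin{itemize}
\item \textit{Robustness analysis}: Classical solvability of the HJI equation and admissibility of its feedback are assumed in \cite{Lin26}. We prove both for small errors (\textbf{Theorem~\ref{thm:hji}}). The hypotheses concern only the nominal problem: a generic linear part, and a smooth value function without nonzero critical points. We also show that the gain and the loss of the robust controller agree to leading order (Proposition~\ref{prop:fixed}).
\item \textit{Controller design}: Under the same hypotheses, let the error bound be known up to a scalar level. Our main result is a controller that is exactly nominally optimal and exactly min-max optimal at every sufficiently small level (\textbf{Theorem~\ref{thm:main}}). It needs no derivative measurement and no probing, and it tolerates sampled and inexact updates (Theorem~\ref{thm:sampled}).
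\item \textit{Limits}: For finitely many levels of any size, with a positive definite state weight and global classical solutions, we characterize when the trade-off can be made arbitrarily small (\textbf{Theorem~\ref{thm:criterion}}). If two or three coefficients of size at most $\varepsilon$ are unknown independently, the excess cost at nondegenerate initial states is $\mathcal{O}(\varepsilon^3)$ or $\mathcal{O}(\varepsilon^{5/2})$, respectively. Neither order can be improved in general (\textbf{Theorem~\ref{thm:several}}).
\end{itemize}

Several ideas are borrowed. That a player may spend what the opponent has given away, without losing the min-max guarantee, is the principle of safe opponent exploitation \cite{GS}. Theorem~\ref{thm:criterion} follows the pattern of Blackwell's approachability theorem \cite{Bla}, with exponential weights \cite{CBL} and switching in the style of \cite{FB}. Theorem~\ref{thm:hji} uses the stable manifold approach to Hamilton-Jacobi equations \cite{Luk,vdS}; see \cite{KS} for recent work on local regularity. The smooth theory does not apply here, because the input term of the error bound creates a dead zone in which the Hamiltonian is not $\mathcal{C}^{1,1}$-close to the nominal one.

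Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:level} analyzes controllers designed for one level, and Section~\ref{sec:main} removes the trade-off. Section~\ref{sec:limits} treats large levels and several unknown coefficients. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes.

\textbf{Notations:} We use the Euclidean norm, the induced matrix norm, and $\|u\|_R^2=u^\top Ru$. The Jacobian of a map $F$ is $DF$. The class $\mathcal{C}^{1,1}$ consists of functions with Lipschitz gradient. The letter $C$ denotes positive constants that may change from line to line. They depend on the nominal problem and on the initial states considered, but not on the error or on the small parameters.

\section{Preliminaries}\label{sec:pre}
Let a control-affine system with state $x$ be lifted by a dictionary $z=\Psi(x)\in\mathbb{R}^N$, where $\Psi(0)=0$ and $x$ is a linear function of $z$. As in \cite{Lin26}, the lifted dynamics and the running cost are
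\begin{equation}\label{sys}
\dot z=F(z,u)+r,\qquad F(z,u)=Az+B(z)u,\qquad \ell(z,u)=\tfrac12z^\top Qz+\tfrac12u^\top Ru,
\end{equation}
with $B(z)=B_0+[B_1z\ \cdots\ B_mz]$, $Q\succeq0$ and $R\succ0$. The error is bounded by
\begin{equation}\label{bound}
\|r\|\le\rho_c(z,u)=c^\top\varphi(z,u),\qquad \varphi(z,u)=\big(\|z\|,\ \|u\|,\ \|z\|\|u\|\big)^\top,
\end{equation}
where $c\in\mathbb{R}^3$ has nonnegative entries. The first two terms describe the approximation error, and the third appears with noisy data \cite[Theorem 1]{Lin26}. We write $\beta_c(z)=c_2+c_3\|z\|$.

Let $\mathcal{R}_c$ be the set of functions $r(t,z,u)$ that satisfy \eqref{bound}, are measurable in $t$, and are continuous in $(z,u)$ for $z\neq0$. A trajectory that reaches the origin is stopped there. The cost of a trajectory is $J=\int_0^\infty\ell\dd t$ if it tends to the origin, and $J=\infty$ otherwise.

\begin{definition}
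A controller $\mu$ is a rule that determines $u(t)$ from the state on $[0,t]$. Its worst-case cost $\mathcal{J}_c(\mu,z_0)$ is the supremum of $J$ over all $r\in\mathcal{R}_c$ and all maximal closed-loop solutions from $z_0$. This cost is infinite if a solution fails to exist or to continue. The min-max value is $V_c(z_0)=\inf_\mu\mathcal{J}_c(\mu,z_0)$.
\end{definition}

Thus $V_0$ is the nominal value function, and $V_c$ is the best guarantee for a designer who knows $c$. Upper bounds on $\mathcal{J}_c$ apply to the original nonlinear system whenever its residual satisfies \eqref{bound} along the trajectory. Lower bounds refer to the class $\mathcal{R}_c$. The HJI equation is $H_c(z,\nabla V)=0$, where
\begin{equation}\label{ham}
H_c(z,p)=\min_uh_c(z,u,p),\qquad h_c(z,u,p)=\ell(z,u)+p^\top F(z,u)+\rho_c(z,u)\|p\|.
\end{equation}
The minimizer is unique by strong convexity. The nominal feedback and closed loop are $u_0=-R^{-1}B(z)^\top\nabla V_0$ and $F_0(z)=F(z,u_0(z))$.

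\begin{assumption}\label{ass}
(a) The pair $(A,B_0)$ is stabilizable and $(Q,A)$ is observable. With $P\succ0$ the stabilizing solution of the associated algebraic Riccati equation and $K=R^{-1}B_0^\top P$, the pair $(K,A)$ is observable.\\
(b) On an open set $\mathcal{G}\ni0$, the function $V_0$ is a $\mathcal{C}^3$ solution of $H_0(z,\nabla V_0)=0$, with Hessian $P$ at the origin and $\nabla V_0(z)\ne0$ for $z\neq0$. Solutions of $\dot y=F_0(y)$ that start in $\mathcal{G}$ stay in $\mathcal{G}$ and tend to the origin.
\end{assumption}

\begin{remark}[Scope of the assumption]
If $Q\neq0$, part (a) holds for almost every $(A,B_0)$. Only its last condition is not standard. If $Av=\lambda v$ and $Kv=0$, the Riccati equation gives $(A^\top+\lambda I)Pv=-Qv$. For almost every $A$, the eigenvalues are simple, $A^\top+\lambda I$ is invertible and $Qv\ne0$. Then $Kv=0$ implies $B_0^\top(A^\top+\lambda I)^{-1}Qv=0$, which fails for almost every $B_0$. The case $B_0=0$ is among those excluded. Part (b) is a smoothness requirement on the nominal problem, of the kind imposed in \cite{Lin26,Lin26b}. Near the origin it is supplied by the classical local theory \cite{Luk,vdS}.
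\end{remark}

Put $A_0=A-B_0K=DF_0(0)$. We call an absolutely continuous curve $y$ a \textit{$\delta$-orbit} if $\|\dot y-F_0(y)\|\le\delta\|y\|$ almost everywhere. The quantity
\begin{equation*}
\omega_\delta(z)=\frac{\delta\|z\|}{\delta\|z\|+\|u_0(z)\|}
\end{equation*}
is small except where the nominal input nearly vanishes.

\begin{lemma}\label{lem:tube}
Let Assumption~\ref{ass} hold and let $\mathcal{K}\subset\mathcal{G}$ be compact. There are $\delta_0,\alpha>0$ and a connected open set $\Omega\supset\mathcal{K}\cup\{0\}$, with compact closure in $\mathcal{G}$, such that the following holds.\\
(a) Every $\delta_0$-orbit starting in $\Omega\setminus\{0\}$ stays in $\Omega\setminus\{0\}$, and $\|y(t)\|\le Ce^{-\alpha(t-\tau)}\|y(\tau)\|$ for $t\ge\tau$.\\
(b) Along a nonzero nominal trajectory, $u_0$ vanishes only at isolated times. The supremum of $\int_t^{t+1}\omega_\delta(y)\dd\tau$, over all $t$ and all nonzero $\delta$-orbits in $\Omega$, tends to zero with $\delta$.
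\end{lemma}
See Appendix~\ref{app:tube} for the proof. From now on $\mathcal{K}$ and $\Omega$ are fixed, and the initial state $z_0$ is nonzero.

\section{Error Level and Optimality Deviation}\label{sec:level}
We first show that the robust design is well defined and depends regularly on the error bound.

\begin{theorem}\label{thm:hji}
Under Assumption~\ref{ass} there is $\bar c>0$ such that the following holds for $\|c\|,\|c'\|\le\bar c$.\\
(a) The value $V_c$ is a $\mathcal{C}^{1,1}$ solution of the HJI equation on $\Omega$, and
\begin{equation}\label{lip}
C^{-1}\|z\|\le\|\nabla V_c(z)\|\le C\|z\|,\qquad \|\nabla V_c(z)-\nabla V_{c'}(z)\|\le C\|c-c'\|\|z\|.
\end{equation}
(b) The feedback $u_c(z)=\arg\min_uh_c(z,u,\nabla V_c(z))$ attains $V_c$ on $\Omega$.\\
(c) There is a time-invariant $r_c^*\in\mathcal{R}_c$, equal to $\rho_c\nabla V_c/\|\nabla V_c\|$ on $\Omega\setminus\{0\}$, under which every input has cost at least $V_c(z_0)$ from every $z_0\in\Omega$.
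\end{theorem}
See Appendix~\ref{app:hji} for the proof. For $c_3=0$, $V_c$ and $u_c$ are the functions $V_{ro}^*$ and $u_{ro}^*$ of \cite{Lin26}. By (c), even knowledge of the whole error function does not improve the guarantee $V_c$.

Along a trajectory in $\Omega$, define the \textit{reserve}
\begin{equation}\label{reserve}
S_c(t)=V_c(z_0)-V_c(z(t))-\int_0^t\ell\dd\tau .
\end{equation}
If $z(t)\to0$, then $S_c(t)\to V_c(z_0)-J$. Differentiation gives
\begin{equation}\label{identity}
\dot S_c=U_c-E_c(z,u),\qquad U_c=\rho_c(z,u)\|\nabla V_c\|-\nabla V_c^\top r,\qquad E_c(z,u)=h_c(z,u,\nabla V_c(z)).
\end{equation}
For $r\in\mathcal{R}_c$ we have $U_c\ge0$. This term is the harm that the error could have done and did not do, while $E_c$ is the price of deviating from $u_c$.

\begin{lemma}\label{lem:excess}
In the setting of Theorem~\ref{thm:hji} there is $\Lambda>0$ such that, on $\Omega$,
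\begin{gather}
E_c(z,u)\ge\tfrac12\|u-u_c(z)\|_R^2,\label{low}\\
\|u_c(z)-u_{c'}(z)\|\le C\|c-c'\|\|z\|,\qquad E_c(z,u_{c'}(z))\le\Lambda\|c-c'\|^2\|z\|^2.\label{quad}
\end{gather}
\end{lemma}
\begin{pf}
The function $E_c(z,\cdot)-\frac12\|\cdot\|_R^2$ is convex, and $E_c(z,\cdot)$ has minimum zero at $u_c$. This gives \eqref{low}. By \eqref{lip}, the function $\Delta=E_c(z,\cdot)-E_{c'}(z,\cdot)$ has Lipschitz constant at most $C\|c-c'\|\|z\|$. Hence
\begin{equation*}
\tfrac12\|u_{c'}-u_c\|_R^2\le E_c(z,u_{c'})\le\Delta(u_{c'})-\Delta(u_c)\le C\|c-c'\|\|z\|\|u_{c'}-u_c\|,
\end{equation*}
which implies both parts of \eqref{quad}. \qed
\end{pf}

We will use the following consequence repeatedly. If $u=u_{\hat c(t)}(z)$ and $r\in\mathcal{R}_c$ with $\|\hat c(t)\|,\|c\|\le\varepsilon$, then the trajectory is a $C\varepsilon$-orbit, however $\hat c(t)$ varies. For small $\varepsilon$ it stays in $\Omega$ and decays exponentially.

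Next we describe the first-order effect of the bound. For $d\in\mathbb{R}^3$ let $\psi_d(z)=\rho_d(z,u_0(z))\|\nabla V_0(z)\|$. Let $y_0$ be the nominal trajectory from $z$ and $\Phi$ the transition matrix of $DF_0(y_0(t))$. Where $u_0(z)\ne0$, put
\begin{equation}\label{first}
g_d(z)=\int_0^\infty\Phi(t,0)^\top\nabla\psi_d(y_0(t))\dd t,\qquad
v_d(z)=-R^{-1}\Big(B(z)^\top g_d+\beta_d\|\nabla V_0\|\frac{u_0}{\|u_0\|}\Big).
\end{equation}
Both expressions are linear in $d$.

\begin{lemma}\label{lem:first}
Under Assumption~\ref{ass}, let $d\ge0$, $z\in\Omega$ and $u_0(z)\ne0$. Then $u_{\varepsilon d}(z')=u_0(z')+\varepsilon v_d(z)+o(\varepsilon)$ as $\varepsilon\downarrow0$ and $z'\to z$.
\end{lemma}
See Appendix~\ref{app:first} for the proof.

Now fix a unit vector $\gamma\ge0$ with $\gamma_1>0$. It specifies the ratios of the coefficients, and constants may depend on it. We call $s$ the \textit{level} of the bound $c=s\gamma$, and we write $V_s,u_s,S_s,\mathcal{R}_s$ and so on for the corresponding objects.

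\begin{proposition}\label{prop:fixed}
Under Assumption~\ref{ass}, let $y_0$ be the nominal trajectory from $z_0\in\Omega$ and $\Gamma=\frac12\int_0^\infty\|v_\gamma(y_0)\|_R^2\dd t$. For fixed $a,b\ge0$, as $\varepsilon\downarrow0$,
\begin{equation*}
\mathcal{J}_{\varepsilon a}(u_{\varepsilon b},z_0)-V_{\varepsilon a}(z_0)=\Gamma(a-b)^2\varepsilon^2+o(\varepsilon^2).
\end{equation*}
\end{proposition}
\begin{pf}
By \eqref{identity}, $J-V_{\varepsilon a}(z_0)\le\int_0^\infty E_{\varepsilon a}(z,u_{\varepsilon b}(z))\dd t$ for every $r\in\mathcal{R}_{\varepsilon a}$, with equality for $r^*_{\varepsilon a}$. Take any sequence $\varepsilon\to0$ and any corresponding errors. The trajectories converge to $y_0$, and the integrand divided by $\varepsilon^2$ is at most $Ce^{-2\alpha t}$ by \eqref{quad}. For almost every $t$ we have $u_0(y_0(t))\ne0$. At such times $E_{\varepsilon a}(z,\cdot)$ has Hessian $R+\mathcal{O}(\varepsilon)$ near its minimizer. By Lemma~\ref{lem:first}, the integrand divided by $\varepsilon^2$ then tends to $\frac12(a-b)^2\|v_\gamma(y_0(t))\|_R^2$. Dominated convergence completes the proof. \qed
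\end{pf}

\begin{remark}[The trade-off is one for one]
Take $(a,b)=(0,1)$ and $(1,0)$. Compared with $u_0$, the robust controller $u_s$ loses $\Gamma s^2+o(s^2)$ on the nominal model and gains $\Gamma s^2+o(s^2)$ in the worst case. Moreover, by \eqref{identity} and \eqref{low}, a continuous static feedback that is nominally optimal from every state of $\Omega$ equals $u_0$ there. So when $\Gamma>0$, no such feedback is also min-max optimal from $z_0$ at small positive levels.
\end{remark}

\section{Removing the Trade-off}\label{sec:main}
A negative reserve $S_b(t)$ means that the trajectory has already gone worse than level $b$ guarantees. This suggests using the smallest level that still accounts for the cost incurred. Given $\bar s>0$, we define the \textit{reserve controller} $\mu^*$ by
\begin{equation}\label{ctrl}
u(t)=u_{\hat s(t)}(z(t)),\qquad \hat s(t)=\big|\{b\in[0,\bar s]:S_b(t)<0\}\big|,
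\end{equation}
where $|\cdot|$ is Lebesgue measure. We will see that $S_b(t)$ is strictly increasing in $b$ for $t>0$. Hence $\hat s(t)$ is the root $b$ of the scalar equation
\begin{equation*}
\int_0^t\ell\dd\tau+V_b(z(t))=V_b(z_0),
\end{equation*}
or an endpoint of $[0,\bar s]$ if there is no root.

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\mathcal{K}\subset\mathcal{G}$ be compact and let $\gamma_1>0$. There is $\bar s>0$ such that, for every $z_0\in\mathcal{K}$,
\begin{equation}\label{main}
\mathcal{J}_s(\mu^*,z_0)=V_s(z_0)\qquad\text{for all }s\in[0,\bar s].
\end{equation}
For each $r\in\mathcal{R}_s$, closed-loop solutions exist for all time. Every such solution decays exponentially and satisfies $\hat s(t)\le s$. In particular, for $r=0$ the input is exactly the nominal optimal input.
\end{theorem}
\begin{pf}
\textit{Step 1: the reserve increases with the level.} Consider any trajectory with $r\in\mathcal{R}_{\bar s}$ and $u=u_{\hat s(t)}(z)$, where $\hat s(t)\in[0,\bar s]$ is arbitrary. For small $\bar s$ it stays in $\Omega\setminus\{0\}$ and decays exponentially. Let $0\le b<b'\le\bar s$ and $W=V_{b'}-V_b$. Subtracting $E_b(z,u_{b'})\ge0$ from $E_{b'}(z,u_{b'})=0$ gives
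\begin{align*}
\nabla W^\top F(z,u_{b'})&\le-\gamma^\top\varphi(z,u_{b'})\big(b'\|\nabla V_{b'}\|-b\|\nabla V_b\|\big)\\
&\le-\gamma^\top\varphi(z,u_{b'})\big((b'-b)\|\nabla V_{b'}\|-b\|\nabla W\|\big).
\end{align*}
Here $\gamma_1\|z\|\le\gamma^\top\varphi\le C\|z\|$. By \eqref{lip}, $\|\nabla W\|\le C(b'-b)\|z\|$, and $\gamma_1\|\nabla V_{b'}\|\ge2\kappa\|z\|$ for some $\kappa>0$ independent of $\bar s$. By \eqref{quad}, $\|\dot z-F(z,u_{b'})\|\le C\bar s\|z\|$. Therefore
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}W(z)\le-(b'-b)(2\kappa-C\bar s)\|z\|^2 .
\end{equation*}
Take $C\bar s\le\kappa$ and integrate. With $I(t)=\int_0^t\|z\|^2\dd\tau$, we obtain
\begin{equation}\label{mono}
S_{b'}(t)-S_b(t)\ge\kappa(b'-b)I(t).
\end{equation}

\textit{Step 2: the true level is never exceeded.} Require also $\Lambda\bar s<\kappa$. Consider a solution under \eqref{ctrl} with $r\in\mathcal{R}_s$, and put $\sigma=\sup_t\max\{\hat s(t)-s,0\}\le\bar s$. Whenever $S_s(t)<0$, \eqref{mono} gives $\hat s(t)\ge s$. At such times \eqref{identity} and \eqref{quad} give $\dot S_s\ge-\Lambda\sigma^2\|z\|^2$. Since $S_s(0)=0$, it follows that
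\begin{equation}\label{deficit}
S_s(t)\ge-\Lambda\sigma^2I(t)\qquad\text{for all }t.
\end{equation}
If $\hat s(t)>s$, then $t>0$, and $S_{\hat s(t)}(t)\le0$ by continuity in the level. Hence
\begin{equation*}
\kappa(\hat s(t)-s)I(t)\le-S_s(t)\le\Lambda\sigma^2I(t).
\end{equation*}
Thus $\kappa\sigma\le\Lambda\sigma^2\le\Lambda\bar s\sigma$, which forces $\sigma=0$. Now \eqref{deficit} reads $S_s\ge0$, and letting $t\to\infty$ gives $J\le V_s(z_0)$. No controller has a smaller worst-case cost, so \eqref{main} follows once solutions are shown to continue.

\textit{Step 3: existence.} Take a solution on $[0,\tau]$, where $\tau=0$ is allowed. Continue it by evaluating $\hat s$ only at the times $\tau+j/i$, $j=0,1,\dots$, and holding it in between. These continuations exist by Carath\'eodory's theorem and Lemma~\ref{lem:tube}. Their states and accumulated costs are uniformly Lipschitz in time, so they converge locally uniformly along a subsequence $i\to\infty$. The reserves converge as well, and their limits satisfy \eqref{mono}. For each $t>\tau$, the limiting reserve therefore vanishes for at most one $b$. Consequently the held values converge to the value $\hat s(t)$ that \eqref{ctrl} assigns to the limit. The inputs thus converge pointwise and boundedly, and the states stay away from the origin on bounded intervals. We may pass to the limit in the integral equations for the state and the cost, which gives a solution on $[0,\infty)$. \qed
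\end{pf}

\begin{remark}[Why adaptation is free]
By \eqref{quad}, using level $b$ instead of $s$ costs an amount quadratic in $s-b$. By \eqref{mono}, a trajectory that looks like level $b<s$ has built up a reserve linear in $s-b$. Both accumulate with the same weight $\|z\|^2$, so the reserve covers the cost from the first instant. This is why \eqref{main} has no additive learning term.
\end{remark}

\subsection{Practical Implementation}
The functions $V_b$, $0\le b\le\bar s$, are computed offline. The iteration in Appendix~\ref{app:hji} converges geometrically to their gradients and uses no artificial viscosity. Online, the level can be updated at discrete times by bisection, as in Algorithm~\ref{alg}. The tolerance $\eta$ also absorbs errors in evaluating the reserve.

\begin{algorithm}[H]
\caption{Reserve Controller with Sampled Level Updates}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization}
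\State \hspace{0.5cm}Choose $T_s>0$ and $\eta\ge0$. Store $z_0$ and set $\hat s_0=0$, $t_j=jT_s$.
\State \textbf{Level Update} (at $t_j$, $j\ge1$)
\State \hspace{0.5cm}Find $\hat s_j\in[0,\bar s]$ with $S_{\hat s_j}(t_j)\le\eta$ unless $\hat s_j=0$, and $S_{\hat s_j}(t_j)\ge-\eta$ unless $\hat s_j=\bar s$.
\State \textbf{Feedback}
\State \hspace{0.5cm}On $[t_j,t_{j+1})$, apply $u=u_{\hat s_j}(z(t))$ and accumulate the cost.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampled}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\bar s>0$, independent of $T_s$ and $\eta$, such that Algorithm~\ref{alg} gives
\begin{equation*}
J\le V_s(z_0)+CT_ss^2\|z_0\|^2+2\eta
\end{equation*}
for all $z_0\in\mathcal{K}$, $s\in[0,\bar s]$ and $r\in\mathcal{R}_s$.
\end{theorem}
\begin{pf}
Inequality \eqref{mono} still holds. Lemma~\ref{lem:tube}(a) gives $I(2t)\le LI(t)$ for a constant $L$. Hence $I(t)\le LI(t_j)$ on $[t_j,t_{j+1}]$ for $j\ge1$. Take $6\Lambda L\bar s\le\kappa$ and let $\Sigma=\sup_t(-S_s(t))$, which is finite and nonnegative.

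On $[0,T_s]$ we have $S_s\ge-\Lambda s^2I(T_s)$. On an interval with $j\ge1$ and $\hat s_j<s$,
\begin{equation*}
S_s(t)\ge-\eta+\kappa(s-\hat s_j)I(t_j)-\Lambda(s-\hat s_j)^2LI(t_j)\ge-\eta .
\end{equation*}
On all other intervals, \eqref{mono} gives $0\le\hat s_j-s\le\min\{\bar s,L(\Sigma+\eta)/(\kappa I(t))\}$. Integrating $\dot S_s\ge-\Lambda(\hat s_j-s)^2\dot I$ over consecutive intervals of this last kind yields
\begin{equation*}
\Sigma\le\eta+\Lambda s^2I(T_s)+\Lambda\int_0^\infty\min\Big\{\bar s,\frac{L(\Sigma+\eta)}{\kappa I}\Big\}^2\dd I .
\end{equation*}
The last term equals $2\Lambda L\bar s(\Sigma+\eta)/\kappa\le(\Sigma+\eta)/3$. So $\Sigma\le2\eta+\frac32\Lambda s^2I(T_s)$, and $I(T_s)\le CT_s\|z_0\|^2$. \qed
\end{pf}

\section{Limits of Simultaneous Optimality}\label{sec:limits}
Theorem~\ref{thm:main} requires small levels and known ratios between the coefficients. We now examine these two restrictions. The examples in Section~\ref{sec:ex} show that neither can be dropped.

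\subsection{Large Error Levels}
Here Assumption~\ref{ass} is not used. Instead we suppose, as in \cite{Lin26}, that classical solutions exist.

\begin{theorem}\label{thm:criterion}
Let $Q\succ0$ and $0\le s_1<\dots<s_n$. Suppose that the HJI equation at each level $s_i$ has a positive definite, radially unbounded solution $W_i\in\mathcal{C}^1(\mathbb{R}^N)$. Then $W_i=V_{s_i}$, and the following are equivalent.\\
(a) For every $z_0$ and $\eta>0$, some controller $\mu$ satisfies $\mathcal{J}_{s_i}(\mu,z_0)\le V_{s_i}(z_0)+\eta$ for all $i$.\\
(b) $H_{s_i}(z,p)\le0$ for all $z$, all $i$, and all $p$ in the convex hull of $\{\nabla W_j(z):j\ge i\}$.
\end{theorem}
\begin{pf}
Let $S_j$ denote the reserve \eqref{reserve} formed with $W_j$. Suppose that some $S_j$ is bounded below and that the input is bounded on bounded sets of states. Then $z$, $\dot z$ and $\int\|z\|^2\dd t$ are bounded, so $z\to0$ by Barbalat's lemma. With \eqref{identity}, the minimizing feedback therefore gives $V_{s_j}\le W_j$. Since $H_{s_j}(z,0)>0$ for $z\ne0$, the gradient $\nabla W_j$ vanishes only at the origin. So $r_j^*=\rho_{s_j}\nabla W_j/\|\nabla W_j\|$ is admissible, and by \eqref{identity} it forces $J\ge W_j$. Hence $W_j=V_{s_j}$.

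Suppose that (b) fails. Then $H_{s_i}(z_0,\nabla W(z_0))>0$ for some $z_0\neq0$ and some convex combination $W$ of the $W_j$ with $j\ge i$. Choose a unit vector $e$ with $e^\top\nabla W(z_0)=\|\nabla W(z_0)\|$, and let $r=\rho_{s_i}(z,u)e$. At $z=z_0$, the expression $\ell+\nabla W^\top\dot z$ is positive for all $u$ and grows quadratically in $u$. Hence, on a small ball around $z_0$ that excludes the origin,
\begin{equation*}
\ell+\nabla W^\top\dot z\ge a(1+\|u\|^2)\ge a'\|\dot z\|
\end{equation*}
with constants $a,a'>0$. A trajectory of finite cost leaves this ball at some time $\tau$. Then $S_j(\tau)\le-\eta_0$ for some $j\ge i$, where $\eta_0>0$ does not depend on the controller. Switch to $r_j^*$ at time $\tau$. The resulting error belongs to $\mathcal{R}_{s_j}$ and gives $J\ge W_j(z_0)+\eta_0$. So (a) fails.

Suppose that (b) holds. The controller keeps an index $i$, initially $1$, and forms
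\begin{equation*}
Z_i=\eta\log\sum_{j\ge i}e^{-S_j/\eta},\qquad p=\frac{\sum_{j\ge i}e^{-S_j/\eta}\nabla W_j(z)}{\sum_{j\ge i}e^{-S_j/\eta}} .
\end{equation*}
It applies the minimizer of $h_{s_i}(z,\cdot,p)$. If $i<n$ and $Z_i$ reaches $\eta(\log n+i)$, it raises $i$ by one. Between switches, the closed loop is a Carath\'eodory equation for the state and the accumulated cost. Since $Z_1(0)=\eta\log n$ and $Z_{i+1}\le Z_i$, each stage starts below its threshold.

Let $r\in\mathcal{R}_{s_k}$. If the index reaches $k$, then $\dot Z_k=\ell+p^\top\dot z\le H_{s_k}(z,p)\le0$, so it never passes $k$. Hence $-S_k\le Z_i\le\eta(\log n+n)$ at all times. It follows that $z\to0$ and $J\le W_k(z_0)+\eta(\log n+n)$. Since $\eta$ is arbitrary, (a) holds. \qed
\end{pf}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:criterion}, the following holds.\\
(i) For the two levels $0$ and $s$, property (a) holds if and only if $\nabla(V_s-V_0)^\top F_0\le0$ everywhere.\\
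(ii) For $N=1$, property (a) always holds.
\end{corollary}
\begin{pf}
For (i), put $q=\nabla(V_s-V_0)$. Then $H_0(z,\nabla V_0+\theta q)=\theta q^\top F_0-\frac12\theta^2\|B(z)^\top q\|_{R^{-1}}^2$. This is nonpositive for all $\theta\in[0,1]$ exactly when $q^\top F_0\le0$.

For (ii), take $z>0$, so that all $W_j'(z)$ are positive. On $p\ge0$ the function $H_{s_i}(z,\cdot)$ is concave, positive at $0$ and zero at $W_i'$. It is therefore nonpositive exactly on $[W_i',\infty)$. This interval contains $W_j'$ for $j\ge i$, because $H_{s_i}\le H_{s_j}$. The case $z<0$ is symmetric. \qed
\end{pf}

In words, the trade-off of \cite{Lin26} is removable exactly when the worst-case deviation $V_s-V_0$ does not increase along nominal optimal trajectories.

\subsection{Several Unknown Coefficients}
Now let the first $k\in\{2,3\}$ coefficients be unknown independently, with $c_3=0$ if $k=2$. The price of not knowing them is
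\begin{equation*}
\mathcal{P}_k(\varepsilon)=\inf_\mu\sup_{c\in[0,\varepsilon]^k}\big(\mathcal{J}_c(\mu,z_0)-V_c(z_0)\big).
\end{equation*}
Theorem~\ref{thm:main} says that the corresponding price for one coefficient is zero for small $\varepsilon$.

Let $y_0$ be the nominal trajectory from $z_0$, and let $\phi(t)$ consist of the first $k$ entries of $\varphi(y_0(t),u_0(y_0(t)))$. Call $z_0$ \textit{nondegenerate} if $u_0(z_0)\ne0$ and $\phi(0),\dots,\phi^{(k-1)}(0)$ are linearly independent. There is then a vector $d$, unique up to sign, with $\max_j|d_j|=1$ and $d^\top\phi(t)=\mathcal{O}(t^{k-1})$. It is the direction in which two bounds take longest to distinguish. Let $d^\pm$ be its positive and negative parts, put $v_\pm=v_{d^\pm}(z_0)$, and define
\begin{equation}\label{theta}
\Theta(v)=\tfrac14\|v-v_+\|_R^2+\tfrac14\|v-v_-\|_R^2-\tfrac12|\beta_d(z_0)|\,\|\nabla V_0(z_0)\|\,\|v\| .
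\end{equation}

\begin{theorem}\label{thm:several}
Let Assumption~\ref{ass} hold and let $z_0\in\mathcal{G}$ be nondegenerate. For small $\varepsilon$,
\begin{equation*}
\mathcal{P}_k(\varepsilon)\le C\varepsilon^{2+1/(k-1)}.
\end{equation*}
If in addition $\min_v\Theta(v)>0$, then $\mathcal{P}_k(\varepsilon)\ge C^{-1}\varepsilon^{2+1/(k-1)}$. For both $k=2$ and $k=3$ there are models that satisfy all these conditions.
\end{theorem}
\begin{pf}
Take $\mathcal{K}=\{z_0\}$.

\textit{Upper bound.} We use feedbacks $u_{\hat c(t)}$ with $\hat c(t)\in[0,\varepsilon]^k$. On $[0,1]$, the state and input are then within $C\varepsilon$ of the nominal ones. By Taylor's formula and equivalence of norms on polynomials of degree less than $k$, there are $a>0$ and $t_*\in(0,1]$ such that $\int_0^t|\xi^\top\phi|\dd\tau\ge2a\|\xi\|t^k$ for all $\xi\in\mathbb{R}^k$ and $t\le t_*$. Put $t_0=L\varepsilon^{1/(k-1)}$ with a large constant $L$. Then
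\begin{equation}\label{excite}
\int_0^t|\rho_\xi(z,u)|\dd\tau\ge\|\xi\|(2at^k-C\varepsilon t)\ge a\|\xi\|t^k,\qquad t_0\le t\le t_* .
\end{equation}
Start with $\hat c=0$. At each time $t_j=2^jt_0\le t_*$, reset $\hat c$ to a minimizer over $[0,\varepsilon]^k$ of
\begin{equation*}
\int_0^{t_j}\big|\rho_{\hat c}(z,u)-\|r\|\big|\dd\tau .
\end{equation*}
This rule is causal, since $r=\dot z-F(z,u)$ is determined by the past trajectory.

Let $r\in\mathcal{R}_c$ and $\bar U=\int_0^\infty U_c\dd t$. On $[0,1]$ we have $0\le\rho_c-\|r\|\le CU_c$. The minimizing property and the triangle inequality give $\int_0^{t_j}|\rho_{\hat c}-\rho_c|\dd\tau\le C\bar U$. By \eqref{excite},
\begin{equation*}
\|\hat c(t)-c\|\le C\min\big\{\varepsilon,\ \bar U/\min(t,1)^k\big\},\qquad t\ge t_0 .
\end{equation*}
Write $\bar U=\varepsilon T^k$, so that $\int_0^\infty\min\{\varepsilon,\bar U/t^k\}^2\dd t\le2\varepsilon^2T$. From \eqref{identity}, \eqref{quad} and exponential decay,
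\begin{equation*}
J-V_c(z_0)\le C(\varepsilon^2t_0+\varepsilon^2T+\varepsilon\bar U)-\bar U\le C\varepsilon^2(t_0+T)-\tfrac12\varepsilon T^k .
\end{equation*}
The supremum over $T\ge0$ is $\mathcal{O}(\varepsilon^{2+1/(k-1)})$.

\textit{Lower bound.} Fix a controller, and let the subscripts $\pm$ refer to $c=\varepsilon d^\pm$. Near $z_0$ use the error $r=\min\{\rho_+,\rho_-\}\nabla V_0/\|\nabla V_0\|$, cut off elsewhere. It satisfies both bounds. Write $u=u_0(z)+\varepsilon v$, and define $\tau$ by
\begin{equation*}
\int_0^\tau(1+\|v\|^2)\dd t=T,\qquad T=\theta\varepsilon^{1/(k-1)},
\end{equation*}
where $\theta\in(0,1)$ is chosen below. If the solution does not continue until $\tau$, the cost is infinite. Otherwise $\tau\le T$, and $\|z-y_0\|\le C\varepsilon T$ on $[0,\tau]$ by Gronwall's inequality. On this interval
\begin{equation*}
|\rho_+-\rho_-|=\varepsilon|\rho_d(z,u)|\le\varepsilon^2\big(C\theta^{k-1}+CT+|\beta_d(z)|\|v\|\big).
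\end{equation*}
By \eqref{lip}, the angle between $\nabla V_\pm$ and $\nabla V_0$ is $\mathcal{O}(\varepsilon)$. Therefore
\begin{equation*}
U_++U_-\le|\rho_+-\rho_-|\big(\|\nabla V_0(z_0)\|+o(1)\big)+C\varepsilon^3(1+\|v\|).
\end{equation*}
Combining this with \eqref{identity}, \eqref{low} and Lemma~\ref{lem:first}, we obtain
\begin{equation*}
-\tfrac12(\dot S_++\dot S_-)\ge\varepsilon^2\big(\Theta(v)-C\theta^{k-1}-o(1)(1+\|v\|)\big),
\end{equation*}
where $o(1)$ is uniform over controllers. Since $\Theta$ is positive and grows quadratically, $\Theta(v)\ge2a'(1+\|v\|^2)$ for some $a'>0$. Choose $\theta$ small and then $\varepsilon$ small. The right-hand side is then at least $a'\varepsilon^2(1+\|v\|^2)$, so one of $S_\pm(\tau)$ is at most $-a'\varepsilon^2T$. Switching to the corresponding error $r_\pm^*$ of Theorem~\ref{thm:hji}(c) gives $J\ge V_\pm(z_0)+a'\varepsilon^2T$.

Example 3 below proves the last assertion. \qed
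\end{pf}

\section{Analytical Examples}\label{sec:ex}
\textit{Example 1: a large trade-off that can be removed.} Let $\dot z=u+r$ with $|r|\le s|z|$ and $Q=R=1$. Then $V_s=\frac12p_sz^2$ and $u_s=-p_sz$, where $p_s=s+\sqrt{1+s^2}$. The feedback $u=-pz$ has worst-case cost $(1+p^2)z_0^2/(4(p-s))$ if $p>s$, and infinite cost otherwise. So $u_s$ multiplies the nominal cost by $\sqrt{1+s^2}$, while $u_0$ fails for $s\ge1$. By Corollary~\ref{cor}(ii), one controller comes arbitrarily close to all entries in the last row of Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Worst-Case Costs in Example 1 for $z_0=1$}\label{tab}
\begin{tabular}{lcccc}
\toprule
Actual level $s$ & $0$ & $3/4$ & $4/3$ & $12/5$\\
\midrule
Nominal controller $u_0$ & $0.50$ & $2.00$ & $\infty$ & $\infty$\\
Robust controller $u_{12/5}$ & $1.30$ & $1.53$ & $1.77$ & $2.50$\\
Min-max value $V_s$ & $0.50$ & $1.00$ & $1.50$ & $2.50$\\
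\bottomrule
\end{tabular}
\end{table}

\textit{Example 2: a trade-off that cannot be removed.} For large $M$, let
\begin{equation*}
\dot z_1=-z_1+M^2z_2+r_1,\qquad \dot z_2=-z_2+u+r_2,\qquad\|r\|\le s\|z\|,
\end{equation*}
with $Q=\nu I$, $0<\nu\le1$, $R=1$ and $z_0=(0,1)$. Take $s=1$, and put $\xi=(z_1/M,\ z_2+2z_1/M)$ and $u=-4(z_1+Mz_2)$. In the time variable $Mt$, the closed loop is
\begin{equation*}
\xi_1'=-2\xi_1+\xi_2+\mathcal{O}(\|\xi\|/M),\qquad \xi_2'=-2\xi_2+\Delta(t)\xi_1+\mathcal{O}(\|\xi\|/M),\qquad|\Delta|\le1 .
\end{equation*}
Hence $(\|\xi\|^2)'\le-\|\xi\|^2$, and $V_1(z_0)\le CM$ with an absolute constant $C$.

On the other hand, the input $u=0$ shows that $V_0(z_0)\to0$ as $\nu\to0$ with $M$ fixed. Consider any controllers whose nominal cost is at most $MV_0(z_0)$. For $r=0$ their inputs tend to zero in $L^2$, so $z(1)\to(M^2/e,1/e)$. From $t=1$ on, let $r=(0,z_1)$. Then $\zeta=z_2+z_1/M$ obeys $\dot\zeta=(M-1)\zeta+u$. By the Cauchy-Schwarz inequality, driving $\zeta$ to zero costs at least $(M-1)\zeta(1)^2$, which is of order $M^3$. Thus, for small $\nu$, every controller loses either a factor $M$ at level $0$ or a factor of order $M^2$ at level $1$.

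\textit{Example 3: sharpness of Theorem~\ref{thm:several}.} Consider
\begin{equation*}
\dot x=\begin{bmatrix}-1&1\\3&-3\end{bmatrix}x+\begin{bmatrix}1\\1\end{bmatrix}u,\qquad
\ell=\tfrac12x^\top\begin{bmatrix}3&-3\\-3&7\end{bmatrix}x+\tfrac12u^2,
\end{equation*}
in the coordinates $z=(x_1,x_2/M)$, with $z_0=(1,0)$. Here $V_0=\frac12\|x\|^2$, $u_0=-(x_1+x_2)$ and $\nabla_zV_0=(x_1,Mx_2)$. Assumption~\ref{ass} holds with $\mathcal{G}=\mathbb{R}^2$. With $X=e^{-2t}$, the nominal trajectory is $x_1=X$, $x_2=X-X^2$. A variation of $x(0)$ along the input direction $(1,1)$ propagates as $X(1,1)$.

As $M\to\infty$, we have $\|z\|\to x_1$ and $\|\nabla_zV_0\|/M\to x_2$. The derivatives of these two norms along $(1,1)$ are bounded and tend to $1$ for $t>0$. The vector $\phi$ converges, together with its derivatives, to the first $k$ entries of $(X,\,2X-X^2,\,2X^2-X^3)$. These entries span the same space as $X,\dots,X^k$, so $z_0$ is nondegenerate for large $M$.

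For $k=2$ we have $d=(-1,1)$ and $\psi_d/M\to x_2^2$. For $k=3$ we have $d\to(1,0,-1)$ and $\psi_d/M\to x_1x_2(1-x_1-x_2)$. By \eqref{first} and dominated convergence, $B_0^\top g_d(z_0)/M$ tends to
\begin{equation*}
\int_0^1(X-X^2)\dd X=\frac16
\qquad\text{and}\qquad
\frac12\int_0^1\big[(1-X)^2(2X-X^2)-2X^2(1-X)\big]\dd X=-\frac1{60},
\end{equation*}
respectively. Since $\|\nabla_zV_0(z_0)\|=1$, the difference $v_+-v_-=v_d(z_0)$ has exact order $M$, and $v_\pm=\mathcal{O}(M)$. Completing the square in \eqref{theta} gives $\min\Theta\ge\frac18(v_+-v_-)^2-\mathcal{O}(M)$, which is positive for large $M$.

\section{Conclusions}\label{sec:con}
For a regular nominal problem and small errors with known coefficient ratios, the trade-off between nominal optimality and robustness disappears once the controller remembers its initial state and accumulated cost. One such controller attains the min-max value at every level of an interval, without being told the level. For large levels the trade-off can be real. Under the hypotheses of Theorem~\ref{thm:criterion}, a pointwise condition on the value functions decides whether it is. With two or three independently unknown coefficients, exactness can fail, and the price at nondegenerate states has the sharp worst-case orders $\varepsilon^3$ and $\varepsilon^{5/2}$.

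The threshold $\bar s$ depends on the lifted model, and we have not estimated how it behaves as the dictionary grows. Models for which $(K,A)$ is unobservable, and problems with state constraints, also remain open.

\appendix
\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}
(a) Let $\mathcal{E}$ be a small open ellipsoid given by a quadratic Lyapunov function of $A_0$. For small $\delta_0$, the $\delta_0$-orbits starting in $\mathcal{E}$ stay there and decay exponentially. Take an open set $\mathcal{N}\supset\mathcal{K}\cup\mathcal{E}$ with compact closure in $\mathcal{G}$. By compactness, all nominal trajectories from $\overline{\mathcal{N}}$ lie in $\frac12\mathcal{E}$ at a common time $T$. By Gronwall's inequality, after decreasing $\delta_0$, all $\delta_0$-orbits from $\mathcal{N}$ stay in a compact subset of $\mathcal{G}$ and lie in $\mathcal{E}$ from time $T$ on.

Let $\Omega$ be the union of these orbits. It is connected, and it is invariant because orbits can be concatenated. It is open because each orbit solves an equation $\dot y=F_0(y)+\|y\|b(t)$ with $\|b\|\le\delta_0$, whose flow maps are open. Finally, $\|\dot y\|\le C\|y\|$ shows that the origin is not reached and bounds the growth before $\mathcal{E}$ is entered.

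(b) Let $y_j$ be nonzero $\delta_j$-orbits in $\Omega$ with $\delta_j\to0$. Suppose first that $y_j(0)\to0$. Along a subsequence, $y_j/\|y_j(0)\|$ converges on $[0,1]$ to a nonzero solution of $\dot\xi=A_0\xi$, and $\|u_0(y_j)\|/\|y_j\|\to\|K\xi\|/\|\xi\|$. Since $(K,A_0)$ is observable, this limit has only isolated zeros.

Now let $y$ be a nonzero nominal trajectory in $\mathcal{G}$. The pair $(y,\nabla V_0(y))$ solves the Hamiltonian system of the polynomial $H_0$, so $u_0(y(t))$ is analytic in $t$. It does not vanish identically, by the previous paragraph applied to $y_j=y(j+\cdot)$. Hence its zeros are isolated.

For a general sequence $y_j$, pass to a subsequence along which $y_j(0)$ converges. If the limit is nonzero, $y_j$ converges to a nonzero nominal trajectory. In both cases, along a subsequence, $\|u_0(y_j)\|/\|y_j\|$ has a positive limit almost everywhere on $[0,1]$. So $\int_0^1\omega_{\delta_j}(y_j)\dd t\to0$ by dominated convergence. Time shifts of orbits are orbits, and the claim follows. \qed

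\section{Proof of Theorem~\ref{thm:hji}}\label{app:hji}
Apply Lemma~\ref{lem:tube} to $\overline\Omega$ to obtain a larger set $\Omega'$. We construct a solution on $\Omega'$ and then identify it with $V_c$ on $\Omega$. On $\Omega'$, the maps $\nabla V_0$, $D\nabla V_0$ and $DF_0$ are Lipschitz, $\|\nabla V_0(z)\|$ is comparable to $\|z\|$, and
\begin{equation}\label{f0}
\|F_0(z)-F_0(z')-A_0(z-z')\|\le C(\|z\|+\|z'\|)\|z-z'\|.
\end{equation}
Since $A_0$ is Hurwitz, variation of constants and Gronwall's inequality give a number $\epsilon_1>0$, depending only on $A_0$, with the following property. Suppose that $\|\dot e-A_0e\|\le a(t)\|e\|+b(t)$, and that $\int_\tau^ta\le C+\epsilon_1(t-\tau)$ for all $\tau\le t$. Then, after decreasing $\alpha$,
\begin{equation}\label{gron}
\|e(t)\|\le Ce^{-\alpha t}\|e(0)\|+C\int_0^te^{-\alpha(t-\tau)}b(\tau)\dd\tau .
\end{equation}
In particular, the transition matrix of $DF_0(y(t))$ along a $\delta_0$-orbit satisfies $\|\Phi(t,\tau)\|\le Ce^{-\alpha(t-\tau)}$.

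\textit{Step 1: estimates for the Hamiltonian.} Put $w=-R^{-1}B(z)^\top p$ and $\lambda=\beta_c(z)\|p\|$. The minimizer $u$ in \eqref{ham} minimizes $\frac12\|u-w\|_R^2+\lambda\|u\|$. Thus $u=w-\Pi(w,\lambda)$ with $\Pi=\lambda R^{-1}\nu$, where $\nu$ is a subgradient of the norm at $u$. We claim that
\begin{equation}\label{prox}
\|\Pi\|\le C\lambda,\qquad\|\Pi(w,\lambda)-\Pi(w',\lambda')\|\le\frac{C\lambda}{\lambda+\|w\|}\|w-w'\|+C|\lambda-\lambda'|,
\end{equation}
where the fraction is zero if $\lambda=0$. By strong convexity, $u$ is Lipschitz in $(w,\lambda)$. This covers the variation in $\lambda$, and also the variation in $w$ when $\|w\|\le2\|R^{-1}\|\lambda$. Otherwise $\|u\|\ge\|w\|/2>0$, and the claim follows from $\|\nu-\nu'\|\le2\|u-u'\|/\|u\|$.

For $z,p\ne0$, Danskin's theorem shows that $H_c$ is $\mathcal{C}^1$. The difference $\tilde H_c=H_c-H_0$ has derivatives
\begin{equation}\label{dH}
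\partial_p\tilde H_c=-B(z)\Pi+\rho_c(z,u)\frac{p}{\|p\|},\qquad
\partial_z\tilde H_c=-\sum_{i=1}^m\Pi_iB_i^\top p+(c_1+c_3\|u\|)\|p\|\frac{z}{\|z\|}.
\end{equation}
Substitute $p=\nabla V_0(z)+q$ and define
\begin{equation*}
G_c(z,q)=H_c(z,\nabla V_0+q)=q^\top F_0(z)-\tfrac12\|B(z)^\top q\|_{R^{-1}}^2+\tilde H_c(z,\nabla V_0+q).
\end{equation*}
Write $\partial_qG_c=F_0+X_c$ and $\partial_zG_c=DF_0^\top q+Y_c$, with $X_c=Y_c=0$ at the origin.

Let $\delta$ be small, and consider $\|q\|\le\delta\|z\|$ and $\|c\|\le\delta^2$. Then $\|p\|$ is comparable to $\|z\|$, $\lambda\le C\delta^2\|z\|$, and $\|w-u_0(z)\|\le C\delta\|z\|$. With $\omega=\omega_\delta(z)$, these bounds give $\delta\le C\omega$ and $\lambda/(\lambda+\|w\|)\le C\omega$. Indeed, either $\|u_0\|\le2C\delta\|z\|$ and $\omega$ is bounded below, or $\|w\|\ge\|u_0\|/2$. The unit vectors in \eqref{dH} vary by at most $2\|p-p'\|/\|p\|$ and $2\|z-z'\|/\|z\|$, and their coefficients are $\mathcal{O}(\|c\|\|z\|)$. For two such triples $(z,q,c)$ and $(z',q',c')$, \eqref{prox} and \eqref{dH} therefore give
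\begin{equation}\label{XY}
\begin{aligned}
&\|X_c\|\le C\delta\|z\|,\qquad\|Y_c\|\le C(\|q\|^2+\|c\|\|z\|)\le C\delta^2\|z\|,\\
&\|X_c(z,q)-X_{c'}(z',q')\|\le C\big(\omega\|z-z'\|+\|q-q'\|+\|c-c'\|\|z'\|\big),\\
&\|Y_c(z,q)-Y_{c'}(z',q')\|\le C\big(\omega\|z-z'\|+\omega\|q-q'\|+\|c-c'\|\|z'\|\big).
\end{aligned}
\end{equation}
The factor $\omega$ need not be small pointwise, but by Lemma~\ref{lem:tube}(b) it is small on average along orbits.

\textit{Step 2: a contraction.} Let $\mathcal{X}$ be the set of $\epsilon$-Lipschitz maps $\pi:\Omega'\to\mathbb{R}^N$ with $\|\pi(z)\|\le\delta\|z\|$. It is complete for the distance $\|\pi-\pi'\|_*=\sup_{z\ne0}\|\pi(z)-\pi'(z)\|/\|z\|$. For $\pi\in\mathcal{X}$ define
\begin{equation}\label{T}
(\mathcal{T}_c\pi)(z)=\int_0^\infty\Phi(t,0)^\top Y_c(y,\pi(y))\dd t,\qquad\dot y=F_0(y)+X_c(y,\pi(y)),\quad y(0)=z,
\end{equation}
where $\Phi$ is taken along $y$. By \eqref{XY}, $y$ is a $C\delta$-orbit and $\|\mathcal{T}_c\pi(z)\|\le C\delta^2\|z\|$. The function $q(t)=(\mathcal{T}_c\pi)(y(t))$ is the unique bounded solution of
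\begin{equation}\label{adj}
-\dot q=DF_0(y)^\top q+Y_c(y,\pi(y)).
\end{equation}
Let $\bar\omega$ be the supremum of $\int_t^{t+1}\omega_\delta(y)\dd\tau$ over these orbits and over $t$. Since $\omega_\delta$ increases with $\delta$, Lemma~\ref{lem:tube}(b) shows that $\bar\omega\to0$ as $\delta\to0$.

Compare two sets of data $(z,\pi,c)$ and $(z',\pi',c')$ with $z,z'\neq0$. Put $\Delta=\|z-z'\|+\|\pi-\pi'\|_*\|z'\|$ and $\Delta_c=\|c-c'\|\|z'\|$. By \eqref{f0} and \eqref{XY}, the difference $e=y-y'$ satisfies the differential inequality preceding \eqref{gron} with
\begin{equation*}
a=C\big(e^{-\alpha t}+\omega_\delta(y)+\epsilon\big),\qquad b=C(\Delta+\Delta_c).
\end{equation*}
For small $\epsilon$ and $\delta$, \eqref{gron} applies and gives
\begin{equation}\label{ydiff}
\|y-y'\|+\|\pi(y)-\pi'(y')\|\le C(\Delta+\Delta_c)\qquad\text{for all }t\ge0.
\end{equation}
Subtract the two equations \eqref{adj}. The difference $q-q'$ is bounded and solves the same linear equation with forcing
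\begin{equation*}
(DF_0(y)-DF_0(y'))^\top q'+Y_c(y,\pi(y))-Y_{c'}(y',\pi'(y')).
\end{equation*}
Since $\|q'\|\le C\delta^2$, \eqref{XY} and \eqref{ydiff} bound this forcing by $C\omega_\delta(y)\Delta+C\Delta_c$. Hence
\begin{equation}\label{contr}
\|\mathcal{T}_c\pi(z)-\mathcal{T}_{c'}\pi'(z')\|\le C\bar\omega\Delta+C\Delta_c,
\end{equation}
with $C$ independent of $\epsilon$ and $\delta$. Fix a small $\epsilon\le\frac12$, and then $\delta$ so small that $C\bar\omega\le\epsilon$ and $C\delta\le1$. By \eqref{contr}, $\mathcal{T}_c$ maps $\mathcal{X}$ into itself and is a contraction. Its fixed point $\pi_c$ satisfies $\|\pi_c-\pi_{c'}\|_*\le C\|c-c'\|$, and $\pi_0=0$.

\textit{Step 3: the fixed point gives a solution.} For $\pi=\pi_c$ we have $q=\pi_c(y)$. So $(y,q)$ solves $\dot y=\partial_qG_c$, $\dot q=-\partial_zG_c$. The function $G_c$ is constant along this solution and tends to zero, which gives $G_c(z,\pi_c(z))=0$.

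Transport a closed Lipschitz curve in $\Omega'$, parametrized by $\sigma$, along the flow in \eqref{T}. The functions $y,q,\dot y,\dot q$ are Lipschitz in $(t,\sigma)$. Integration by parts in $\sigma$ gives
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}\oint q^\top\partial_\sigma y\dd\sigma=\oint\big(\dot q^\top\partial_\sigma y-\dot y^\top\partial_\sigma q\big)\dd\sigma=0 .
\end{equation*}
Here the integrand equals $-\partial_\sigma G_c(y,q)=0$ where $y\ne0$, and it vanishes where $y=0$. As $t\to\infty$, $q$ tends to zero uniformly, while $\partial_\sigma y$ stays bounded by \eqref{ydiff}. So every loop integral of $\pi_c$ is zero, and $\pi_c=\nabla W_c$ with $W_c(0)=0$.

The function $\tilde V_c=V_0+W_c$ is a $\mathcal{C}^{1,1}$ solution of the HJI equation and satisfies \eqref{lip}. Integration along nominal trajectories shows that $|W_c-W_{c'}|\le C\|c-c'\|$. In particular $|\tilde V_c-V_0|\le C\|c\|$.

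\textit{Step 4: the solution is the min-max value.} Let $z_0\in\Omega$. Under the minimizing feedback for $\tilde V_c$, every trajectory with $r\in\mathcal{R}_c$ is a $C\delta$-orbit and satisfies $\ell+\nabla\tilde V_c^\top\dot z\le0$. Hence $J\le\tilde V_c(z_0)$.

For the converse, fix a small $\epsilon_0>0$. Take a continuous cutoff $\chi:\mathbb{R}^N\to[0,1]$, with compact support in $\Omega'$, that equals $1$ within distance $\epsilon_0$ of $\Omega$. Put $r_c^*=\chi\rho_c\nabla\tilde V_c/\|\nabla\tilde V_c\|$. Consider any input with finite cost under this error. Let $e=z-y_0$, where $y_0$ is the nominal trajectory from $z_0$.

If $\|e\|<\epsilon_0$ for all time, then $\chi=1$ along the trajectory. So $\ell+\nabla\tilde V_c^\top\dot z\ge0$, and $J\ge\tilde V_c(z_0)$.

Otherwise let $\tau$ be the first time at which $\|e\|=\epsilon_0$. On $[0,\tau]$ apply \eqref{gron} with $a=C(e^{-\alpha t}+\epsilon_0)$ and $b=C(\|u-u_0(z)\|+\|c\|)$. This gives
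\begin{equation}\label{exit}
\epsilon_0\le C\|u-u_0(z)\|_{L^2(0,\tau)}+C\|c\| .
\end{equation}
Since $\nabla V_0^\top r_c^*\ge0$, the quantity $\int_0^t\ell\dd t'+V_0(z(t))$ grows at a rate of at least $\frac12\|u-u_0(z)\|_R^2$ while $z\in\Omega'$. Outside the support of $\chi$ the dynamics are nominal, so the same quantity is nondecreasing by dynamic programming. Every compact time interval splits into finitely many intervals of these two kinds. By \eqref{exit}, for small $c$,
\begin{equation*}
J\ge V_0(z_0)+\epsilon_0^2/C\ge\tilde V_c(z_0).
\end{equation*}
Thus $\tilde V_c=V_c$ on $\Omega$, and (a)--(c) follow. \qed

\section{Proof of Lemma~\ref{lem:first}}\label{app:first}
Use \eqref{T} with $c=\varepsilon d$, $\pi=\pi_c$ and initial state $z'$. Since $\|\pi_c(y)\|\le C\varepsilon\|y\|$, \eqref{dH} shows that $y$ is a $C\varepsilon$-orbit. So $y$ converges to the nominal trajectory $y_0$ from $z$, and the transition matrices converge. By \eqref{XY}, $Y_c/\varepsilon$ is bounded along $y$.

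By Lemma~\ref{lem:tube}(b), $u_0(y_0(t))\ne0$ for almost every $t$. Near such a point the minimizer in \eqref{ham} is nonzero. By the implicit function theorem, $H_c$ is smooth there in $(z,p,c)$, and its derivative in $c$ at $c=0$ is $\varphi(z,-R^{-1}B(z)^\top p)\|p\|$. Hence $Y_c(y,\pi_c(y))/\varepsilon\to\nabla\psi_d(y_0(t))$. Dominated convergence gives $\nabla V_c(z')=\nabla V_0(z')+\varepsilon g_d(z)+o(\varepsilon)$. Substituting this into the optimality condition
\begin{equation*}
Ru_c+B(z')^\top\nabla V_c+\beta_c\|\nabla V_c\|\frac{u_c}{\|u_c\|}=0
\end{equation*}
proves the lemma. \qed

\end{document}
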